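# Local Parametric Estimation in High Frequency Data with a Rough Endogenous Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the integrated parameter of a time-varying Markov model observed at possibly endogenous times. The parameter is an adapted process of regularity $H$, which may jump and may react to past observations. We construct a local parametric estimator and give its central limit theorem for every $H>0$, extending the theorem of Potiron and Mykland (2020). For smooth models we prove a lower bound on the asymptotic variance, which the estimator attains under a solvability condition. The bound changes at two interlaced sequences of exponents, $1/2,1/4,1/6,\dots$ and $(\sqrt5-1)/4,(\sqrt2-1)/2,\dots$. The second sequence is caused by dependence on the past. We also find the minimax rate when a degeneracy of the model rules out the central limit theorem.

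**Keywords:** efficiency; endogenous sampling; feedback; integrated parameter; Markov model; rough paths

## 1 Introduction

One parameter value seldom fits a whole day of high-frequency data. A common remedy keeps the parametric model, lets its parameter be a stochastic process $\theta_t^*$, and estimates
$$\Theta=\int_0^1 g(\theta_t^*)\,dt. \tag{1}$$
Potiron and Mykland (2020), hereafter PM, do this with the local parametric estimator (LPE), a length-weighted average of block estimates. Their central limit theorem requires a parameter which is a continuous Itô semimartingale or moves by $o(n^{-1/2})$ on each block. The block estimator must have bias $o(n^{-1/2})$, and the effect of freezing the parameter on each block is assumed negligible. Efficiency is conjectured for most of their examples.

For functionals of volatility, efficient estimators are due to Jacod and Rosenbaum (2013) and Li et al. (2019), and efficiency bounds to Renault et al. (2017). Li and Liu (2021) add long-memory volatility. The closest general result is that of Mies (2023), who removes the bias condition for functions of moments by linearizing around a pilot computed from past data. His parameter curve is deterministic, and his pilot must have mean squared error $o(n^{-1/2})$, which he verifies for Hölder exponents above $1/2$. Mies and Wilkens (2025) need the same exponent. To our knowledge, no general limit theorem or sharp bound is available for an adapted parameter below this threshold.

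In Section 3 we obtain four results.

- *A central limit theorem for every regularity $H>0$* (Theorem 1). It covers arbitrary feedback from observations to parameter, endogenous times, and infinitely many jumps. Remark 2 recovers the theorem of PM from the special case with no state and no pilot.
- *An explicit bias correction* (Theorem 2). For smooth models, the conditions are met by solving a linear system. No assumption on the effect of freezing the parameter over a block is needed.
- *The exact local minimax variance* (Theorem 3). It is the Cramér–Rao bound for $H>1/2$, and is in general larger for $H\le1/2$.
- *The minimax rate in degenerate models* (Theorem 4).

Section 4 gives four examples. In a time-varying AR(1), the threshold $1/2$ cannot be improved. In a model for order signs, the sharp threshold is $(\sqrt5-1)/4$.

Several tools are borrowed. The predictable pilot follows Mies (2023). The correction uses the basis of Bhattacharyya (1946). When imposed at every state, it is the higher-order orthogonalization of Waterman and Lindsay (1996), Mackey et al. (2018) and Bonhomme et al. (2024). Imposing its last order only on average over states is what produces our second sequence of thresholds. The Poisson equation is used as in stochastic approximation (Benveniste et al. (1990)). The lower bounds combine local mixtures (Marriott (2002)) and moment matching (Lepski et al. (1999)) with the posterior matching scheme that Shayevitz and Feder (2011) designed for communication with feedback.

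Section 2 sets up the model and Section 5 concludes. Proofs are in the Appendix.

## 2 The locally parametric model

### 2.1 Data-generating mechanism

We observe an initial state $S_0$ and records $Y_i=(R_i,D_i,S_i)$, with values in Borel spaces. Here $R_i$ is a normalized return, $D_i>0$ a normalized duration, and $S_i$ the part of the past that matters for the next step. The observation times are $\tau_i=(D_1+\dots+D_i)/n$, and we stop at $N_n=\min\{i:\tau_i\ge1\}$. Regular sampling is the case $D_i=1$.

The parameter $\theta_i$ lies in a compact convex set $K\subset\mathbb R^d$ with nonempty interior. Both $\theta_i$ and the observations are adapted to a filtration $(\mathcal I_i)$, and we write $E_i$ for expectation given $\mathcal I_i$. For a known family of kernels $Q_\theta$,
$$\mathbb P(Y_{i+1}\in dy\mid\mathcal I_i)=Q_{\theta_i}(S_i,dy),\qquad i\ge0. \tag{2}$$
The processes and kernels may depend on $n$. The leading case is $\theta_i=\theta^*_{\tau_i\wedge1}$. Nothing is assumed about how $\theta_i$ depends on past observations.

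We write $Q_\theta f(s)=\int f(s,y)Q_\theta(s,dy)$. Let $P_\theta$ be the induced kernel of the state and $\pi_\theta$ its invariant law. The mean durations are $m(\theta,s)=Q_\theta D(s)$ and $\bar m(\theta)=\pi_\theta m(\theta,\cdot)$.

Fix a function $W\ge1$ of the state. The letter $w$ denotes a bound $CW(s)^r$, with constants that do not depend on $n$ or on parameter values. A function bounded by some $w$ is called *moderate*.

**Condition (M).** For each $r\ge1$ there are $C$, $\lambda<1$ and $w$ such that $EW(S_0)^r\le C$, $P_\theta W^r\le\lambda W^r+C$, and, whenever $|f|\le W^r$,
$$|P_\theta^jf-\pi_\theta f|\le\lambda^jw,\qquad |P_\theta f-P_uf|\le|\theta-u|\,w .$$

This condition is void when there is no state.

**Condition (T).** $Q_\theta D^2\le w$, and $N_n$ is finite and $O_p(n)$.

For a continuous $g:K\to\mathbb R$, the target is
$$\Theta_n(j)=\frac1n\sum_{i<j}g(\theta_i)D_{i+1},\qquad\Theta_n=\Theta_n(N_n). \tag{3}$$
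This is the integral of the parameter values that generate the data. The next lemma compares it with (1).

**Lemma 1** (Discretization). *Let sampling be regular, $\theta_i=\theta^*_{\tau_i\wedge1}$, and $g_t=g(\theta_t^*)$.*

*(a) If $g_t$ is a semimartingale, then $\Theta_n-\Theta=O_p(n^{-1})$.*

*(b) If $E(g_t-g_s)^2=\varsigma(t-s)$ with $\varsigma$ absolutely continuous on $[-1,1]$, then $\Theta_n-\Theta=o_p(n^{-1/2})$.*

Part (b) allows $\varsigma(t)\asymp|t|^{2H}$ for any $H>0$.

### 2.2 Asymptotics

We let $n\to\infty$. For $H\in(0,1]$, put
$$k_H=1+\Big\lfloor\frac1{2H}\Big\rfloor,\qquad q=k_H+1,\qquad\delta=n^{-H/(2H+1)}.$$
Then $n^{-H}=\delta^{1+2H}$ and $n^{-1/2}=\delta^{1+1/(2H)}$.

**Condition (P).** There is $L$ such that, for all integers $1\le j\le n\le M$,
$$\frac1M\sum_{i<M}E|\theta_{i+j}-\theta_i|^q\le L^q(j/n)^{qH}. \tag{4}$$

We denote by $\mathcal P_n(H,L)$ the set of laws satisfying (2) and (4), with a given law for $S_0$.

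*Remark 1* (Jumps and rough paths). Let $\theta^*$ be adapted and càdlàg, with bounded $r$-variation for some $r\ge3$. Then $\sum_i|\theta_{i+j}-\theta_i|^r\le Cj$ under any sampling. Since $2+\lfloor r/2\rfloor\le r$, Condition (P) holds with $H=1/r$.

Almost surely finite $r$-variation is enough for Theorem 1. Indeed, stop $\theta^*$ when its variation exceeds a large constant, and continue (2) with the stopped parameter. This gives part (i) of the theorem, from which the other parts follow. Every semimartingale has finite $3$-variation (Lépingle (1976)), so $H=1/3$ covers all semimartingales.

### 2.3 Estimation

Split $\{0,1,\dots\}$ into consecutive blocks $I_1,I_2,\dots$ of lengths $h_b=\lceil b^{2H}\rceil$. The pilot requires an identifying moment.

**Condition (I).** There is a vector function $f_0(s,y)$ such that $Q_\theta|f_0|^r$ is moderate for each $r$, $|Q_\theta f_0-Q_uf_0|\le|\theta-u|w$, and $\mu(\theta)=\pi_\theta Q_\theta f_0$ satisfies $|\theta-u|\le C|\mu(\theta)-\mu(u)|$.

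Let $\bar f_b$ be the average of $f_0(S_i,Y_{i+1})$ over $I_b$. For $i\in I_{b+1}$, the pilot $\hat u_i$ is a measurable minimizer of $|\bar f_b-\mu(u)|$ over $K$, the same throughout the block. On $I_1$ it is a fixed point of $K$. Given a function $\psi$, we define
$$\widehat\Theta_n(j)=\frac1n\sum_{i<j}\psi(\hat u_i;S_i,Y_{i+1}),\qquad\widehat\Theta_n=\widehat\Theta_n(N_n). \tag{5}$$
This is an LPE whose estimate on $I_b$ is $\sum_{I_b}\psi/\sum_{I_b}D$.

## 3 The central limit theorem

### 3.1 General local estimators

The pilot has accuracy $\delta$, so a bias term of degree $k$ in $\theta-u$ costs $\delta^k$. If its coefficient averages to zero over the state, it costs only $\delta^{k-1}n^{-H}=\delta^{k+2H}$ when $H\le1/2$. The reason is that the parameter can follow the state only by moving $n^{-H}$ per step.

Accordingly, a *level* is a pair $(k,\ell)$ from the ordered list $(1,0),(1,1),(2,1),(2,2),(3,2),\dots$. At level $(k,\ell)$, bias is removed at every state up to degree $\ell$, and on average up to degree $k$. Put
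$$\nu(k,\ell)=k+2H\,\mathbf 1_{\{\ell=k\}}. \tag{6}$$
The *level of $H$* is the last one with $\nu\le1+1/(2H)$. It has $k=k_H$, and it has $\ell=k$ exactly when $4H\le\sqrt{(k-1)^2+4}-(k-1)$.

| $H$ | $(\frac12,1]$ | $(\frac{\sqrt5-1}4,\frac12]$ | $(\frac14,\frac{\sqrt5-1}4]$ | $(\frac{\sqrt2-1}2,\frac14]$ | $(\frac16,\frac{\sqrt2-1}2]$ |
|---|---|---|---|---|---|
| level | $(1,0)$ | $(2,1)$ | $(2,2)$ | $(3,2)$ | $(3,3)$ |

Let $r_n>0$ be the precision of one step, so that $r_n=1$ when a step is a single observation. Define
$$e(u,\theta;s,y)=r_n\{\psi(u;s,y)-g(\theta)D\},\qquad\beta=Q_\theta e,\qquad\bar e=e-\beta.$$
The next condition concerns only the model with constant parameter.

**Condition (E) at level $(k,\ell)$.** There are a continuous $V\ge0$, a sequence $\epsilon_n\to0$, and moderate functions $A_0(u,s)$ and $A_\alpha(u,s)$, $|\alpha|=k$, of $\pi_u$-mean zero, such that for all $u,\theta,s$,
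$$\Big|\beta-\sum_{|\alpha|=k}A_\alpha(u,s)(\theta-u)^\alpha\Big|\le w\big(|\theta-u|^{k+1}+\epsilon_nn^{-1/2}\big), \tag{7}$$
$$\big|Q_\theta\bar e^2-V(u)m(\theta,s)-A_0(u,s)\big|\le w\big(|\theta-u|+\epsilon_n\big), \tag{8}$$
$$Q_\theta\big[\bar e^2\mathbf 1\{|\bar e|>\epsilon_nn^{1/2}\}\big]\le\epsilon_nw. \tag{9}$$
If $\ell=k$, we require $A_\alpha=0$ for $|\alpha|=k$.

Put $\xi_{i+1}=n^{-1/2}\bar e(\hat u_i,\theta_i;S_i,Y_{i+1})$ and $\Sigma_n(j)=n^{-1}\sum_{i<j}V(\theta_i)D_{i+1}$. Let $\widehat\Sigma_n(j)$ be the same sum with $\hat u_i$ in place of $\theta_i$.

**Theorem 1** (Central limit theorem). *Let $H\in(0,1]$. Assume Conditions (M), (T), (P), (I), and (E) at the level of $H$.*

*(i) Uniformly in $j\le N_n$,*
$$r_nn^{1/2}\big(\widehat\Theta_n(j)-\Theta_n(j)\big)=\sum_{i\le j}\xi_i+o_p(1),$$
*and both $\sum_{i\le j}E_{i-1}\xi_i^2$ and $\widehat\Sigma_n(j)$ equal $\Sigma_n(j)+o_p(1)$. The martingale differences $\xi_i$, $i\le N_n$, satisfy the conditional Lindeberg condition.*

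*(ii) If $\sigma_n\le N_n$ are stopping times and $\Sigma_n(\sigma_n)$ tends in probability to a constant $\Sigma$, then*
$$r_nn^{1/2}\big(\widehat\Theta_n(\sigma_n)-\Theta_n(\sigma_n)\big)\to\mathcal N(0,\Sigma).$$

*(iii) Suppose that $\mathcal I_i=\mathcal J_{\tau_i}$ for stopping times $\tau_i$ of a fixed filtration, and that $\theta_i=\theta^*_{\tau_i\wedge1}$ with $\theta^*$ càdlàg and $\mathcal G$-measurable. Suppose also that, for $t\le1$ and every martingale $X_t=E[\zeta\mid\mathcal J_t]$ with $\zeta$ bounded and $\mathcal G$-measurable,*
$$\sum_{i:\,\tau_{i-1}<t}E_{i-1}\big[\xi_i(X_{\tau_i}-X_{\tau_{i-1}})\big]\overset{\mathbb P}\to0. \tag{10}$$
*Then, $\mathcal G$-stably in law,*
$$r_nn^{1/2}(\widehat\Theta_n-\Theta_n)\to\Big(\int_0^1V(\theta_t^*)\,dt\Big)^{1/2}\mathcal N(0,1).$$

*If there is no state and $\psi$ does not depend on $u$, then (E) is needed only for $u=\theta$. Conditions (P) and (I) can then be dropped, together with the claim about $\widehat\Sigma_n$.*

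Condition (10) is void if $\mathcal G\subset\mathcal J_0$. Part (ii) needs no orthogonality. It gives feasible inference under arbitrary feedback when $\sigma_n$ is the first time that $\widehat\Sigma_n$ reaches a prescribed value, provided that this happens before $N_n$ with probability tending to one.

*Remark 2* (Relation to PM). Let one step be one PM block of $h$ observations, so that $n$ counts blocks and $r_n=h^{1/2}$. Let $R_i$ be a linear combination of the components of their block estimate with frozen parameter and fixed past. This satisfies (2) with no state. For $\psi=RD$, our Condition (E) at $u=\theta$ is their Condition (E), or (E\*) for irregular times.

Condition (10) is their orthogonality assumption with reference martingale zero, the choice made in their examples. Their block size restriction reads $r_n=o(n^{1/2})$, which makes the error in Lemma 1(a) negligible. Under their Condition (P2) this error is negligible directly. Adding their assumption that frozen and actual estimates are interchangeable, we recover their Theorem 1 for this reference martingale and continuous $V$, now for every semimartingale parameter.

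### 3.2 Bias correction

We now construct $\psi$ for smooth models, with $r_n=1$.

**Condition (S).** The kernels do not depend on $n$ and have densities $p_\theta(s,y)>0$ with respect to a common kernel. Both $p_\theta$ and $g$ are $C^\infty$ in $\theta$, and $\inf m>0$. For every $\alpha$ and $r$, the functions
$$B_\alpha(u;s,y)=\frac{\partial^\alpha p_u(s,y)}{\alpha!\,p_u(s,y)}$$
are such that $Q_\theta[\sup_u|B_\alpha|^r+D^r]$ is moderate.

Let $\gamma_\alpha(u,s)$ be the coefficient of $(\theta-u)^\alpha$ in the Taylor expansion of
$$\Psi(u,\theta,s)=\{g(\theta)-g(u)\}\,m(\theta,s).$$
A *direction of level $(k,\ell)$* is a family $a=(a_\alpha(s))_{1\le|\alpha|\le k}$ of bounded measurable functions, constant in $s$ for $|\alpha|>\ell$. Write $a\cdot B=\sum a_\alpha B_\alpha$, and similarly $a\cdot\gamma$. Define
$$V_{k,\ell}(u)=\sup_a\frac{2\pi_u[a\cdot\gamma]-\pi_uQ_u(a\cdot B)^2}{\bar m(u)}\in[0,\infty]. \tag{11}$$
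The Cramér–Rao bound per unit of time is $V_{1,0}$, and $V_{k,\ell}$ is nondecreasing along the list of levels.

**Condition (A) at level $(k,\ell)$.** There is $\varphi_u=\sum_{1\le|\alpha|\le k}a_\alpha(u,s)B_\alpha$ whose coefficients are moderate, continuous in $u$, and constant in $s$ for $|\alpha|>\ell$, such that
$$Q_u[\varphi_uB_\alpha]=\gamma_\alpha\quad(1\le|\alpha|\le\ell),\qquad\pi_uQ_u[\varphi_uB_\alpha]=\pi_u\gamma_\alpha\quad(\ell<|\alpha|\le k). \tag{12}$$

This holds, for instance, if the Gram matrix $G=Q_u[BB^\top]$ has a moderate inverse. To see this, split the indices into $|\alpha|\le\ell$ and $|\alpha|>\ell$, and put
$$\tilde B=B_{(2)}-G_{21}G_{11}^{-1}B_{(1)},\qquad\tilde\gamma=\gamma_{(2)}-G_{21}G_{11}^{-1}\gamma_{(1)}.$$
Then (12) is solved by
$$\varphi_u=\gamma_{(1)}^\top G_{11}^{-1}B_{(1)}+(\pi_u\tilde\gamma)^\top\big(\pi_uQ_u[\tilde B\tilde B^\top]\big)^{-1}\tilde B. \tag{13}$$

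**Theorem 2** (Bias-corrected LPE). *Assume (M), (S), and (A) at level $(k,\ell)$. Then (T) holds, and $\psi=g(u)D+\varphi_u$ satisfies (E) at this level with*
$$V(u)=\pi_uQ_u\varphi_u^2/\bar m(u)=V_{k,\ell}(u).$$
*In particular, if $(k,\ell)$ is the level of $H$ and (P) and (I) hold, Theorem 1 applies.*

### 3.3 Efficiency

Let $\theta^0$ be a deterministic Lipschitz path in the interior of $K$. Let $\mathcal P_n(H,L,\theta^0)$ consist of the laws in $\mathcal P_n(H,L)$ under which $\sup_i|\theta_i-\theta^0_{\tau_i\wedge1}|\le1/\log n$. Let $\Upsilon\ge0$ be a bounded continuous even loss, nondecreasing on $[0,\infty)$. Infima below are over all functions $T_n$ of the observations.

**Theorem 3** (Local minimax variance). *Assume (M) and (S). Let $(k,\ell)$ be the level of $H$ and $\Sigma=\int_0^1V_{k,\ell}(\theta_t^0)\,dt$. Then*
$$\lim_{L\to\infty}\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\mathcal P_n(H,L,\theta^0)}E\,\Upsilon\big(n^{1/2}(T_n-\Theta_n)\big)\ge E\,\Upsilon\big(\mathcal N(0,\Sigma)\big), \tag{14}$$
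*where the right side is $\sup\Upsilon$ if $\Sigma=\infty$. Under (I) and (A) at this level, equality holds and is attained by the estimator of Theorem 2.*

*Remark 3* (Fixed radius). For any $H'\in(H,1]$, the bound at the level of $H'$ holds over $\mathcal P_n(H,L,\theta^0)$ with a fixed $L$, determined by $H$, $\theta^0$ and the model. So the limit in $L$ is needed only where the level changes.

**Theorem 4** (Minimax rate in degenerate models). *Assume (M) and (S). Let $(k,\ell)\ne(1,0)$ be a level with $\nu=\nu(k,\ell)\le1+1/(2H)$. Suppose that, at some interior point $u$, a direction of this level has $a\cdot B\equiv0$ and $\pi_u[a\cdot\gamma]\neq0$. Then, for every $C$,*
$$\lim_{L\to\infty}\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\mathcal P_n(H,L)}\mathbb P\big(|T_n-\Theta_n|>C\delta^\nu\big)\ge\tfrac12 .$$
*If (I) holds and (A) holds at the preceding level, the corresponding estimator satisfies $\widehat\Theta_n-\Theta_n=O_p(n^\epsilon\delta^\nu)$ uniformly over $\mathcal P_n(H,L)$, for every $\epsilon>0$. If $W$ is bounded, one can take $\epsilon=0$.*

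## 4 Examples

In each example $K$ is a compact interval inside the natural parameter space. The $B_\alpha$ have at most polynomial growth in the observations, so (S) holds.

### 4.1 Estimation of functions of volatility

Let $R\sim\mathcal N(0,\theta)$ and $D=1$, with no state and $f_0=R^2$. For $x_j=\theta_j/u-1$ near zero,
$$\int p_{\theta_1}p_{\theta_2}/p_u=(1-x_1x_2)^{-1/2}.$$
Hence the $B_j$ are orthogonal, with $Q_uB_j^2=\binom{2j}j(2u)^{-2j}$. Condition (A) holds at every level, and
$$V_{k,\ell}(\theta)=\sum_{j=1}^{k}\frac{4^j}{(2j)!}\big(\theta^jg^{(j)}(\theta)\big)^2 .$$
For quarticity, the optimal variance is $8\theta^4$ if $H>1/2$ and $32\theta^4/3$ otherwise. For $g=\log$, it is $2$, $8/3$ and $136/45$ on $(1/2,1]$, $(1/4,1/2]$ and $(1/6,1/4]$.

### 4.2 Estimation of the mean duration

Let $D$ be exponential with mean $\theta$, and take $g(\theta)=\theta$ and $f_0=D$. The observation times are endogenous, and the parameter may react to them. The $B_j$ are orthogonal with $Q_uB_j^2=u^{-2j}$, and $\Psi=u(\theta-u)+(\theta-u)^2$. The central limit theorem holds for every $H>0$. The optimal variance is $\theta^3$ if $H>1/2$ and $2\theta^3$ otherwise.

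### 4.3 Application in time series: the time-varying AR(1)

Let $R_{i+1}=\theta_iR_i+\text{standard normal noise}$, with $S_i=R_i$, $D=1$ and $g(\theta)=\theta$. Conditions (M) and (I) hold with $W=1+|s|$ and $f_0=sR$. For $H>1/2$, the choice $\varphi_u=(1-u^2)s(R-us)$ gives the optimal variance $1-\theta^2$.

For $H\le1/2$ we have $\ell\ge1$. The direction $a_1=s^{-2}\mathbf 1_{\{|s|>\epsilon\}}$ then gives
$$V_{k,\ell}(u)\ge\pi_u\big[s^{-2}\mathbf 1_{\{|s|>\epsilon\}}\big]\to\infty\qquad(\epsilon\to0).$$
By Remark 3, no estimator is uniformly $n^{1/2}$-consistent when $H<1/2$.

### 4.4 Estimation of the concordance of order signs

Step $i+1$ contains $S_i\in\{1,2\}$ orders, the number being decided by a fresh fair coin. The number of buy orders is $R_{i+1}\sim\mathrm{Bin}(S_i,\theta_i)$. Take $D=1$, $W=1$, $f_0=R$ and $g(\theta)=\theta^2$, and write $v=u(1-u)$.

The functions $B_1,B_2$ are orthogonal, with $Q_uB_1^2=s/v$ and $Q_uB_2^2=v^{-2}\mathbf 1_{\{s=2\}}$. Condition (A) holds at level $(1,0)$ with $\varphi_u=\frac43uvB_1$, and at level $(2,1)$ with $\varphi_u=(2uv/s)B_1+2v^2B_2$. At level $(2,2)$, the direction $a_2=\mathbf 1_{\{s=1\}}$ satisfies the hypothesis of Theorem 4. This settles every value of $H$.

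| Range | Minimax rate | Optimal variance |
|---|---|---|
| $H>\frac12$ | $n^{-1/2}$ | $\frac83u^2v$ |
| $\frac{\sqrt5-1}4<H\le\frac12$ | $n^{-1/2}$ | $3u^2v+2v^2$ |
| $H\le\frac{\sqrt5-1}4$ | $n^{-2H(1+H)/(2H+1)}$ | infinite |

### 4.5 Discussion

In model (2) the state is observed, and the parameter acts through its value at the last observation time. A hidden past, or variation between consecutive observations, is covered only through the approximation assumption of PM, as in Remark 2.

Our optimality statements concern the class (P), which allows any feedback. Smaller variances can be attainable in subclasses that restrict feedback, such as the setting of Jacod and Rosenbaum (2013).

The estimator uses a lower bound on the regularity. Understating $H$ preserves the central limit theorem whenever its conditions hold for the smaller exponent, but may increase the variance.

## 5 Conclusion

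Local parametric estimation extends to adapted parameters of any positive regularity. The regularity determines how many bias terms must be removed at each state and how many only on average. The lower bounds show that the resulting cost in variance cannot be avoided. Adaptation to unknown $H$ and sharp bounds for hidden states are not addressed here.

# APPENDIX

## 6 Proofs

### 6.1 Preliminaries

The constant $C$ and the bound $w$ may change from line to line. By (T), it suffices to fix $C_0\ge1$, let $M$ be the first block endpoint beyond $C_0n$, and work on $\{N_n\le M\}$.

The drift inequality in (M) holds for every $\theta$. Hence $\sup_{n,i}Ew(S_i)<\infty$ for any parameter process, and $\pi_\theta w\le C$. Write $X_n\preceq x_n$ if $X_n=O_p(n^\epsilon x_n)$ for all $\epsilon>0$, and also for $\epsilon=0$ when $W$ is bounded. Then
$$w^*:=\max_{i\le M}w(S_i)\preceq1.$$
By (T), $\max_{i\le M}D_i=O_p(n^{1/2})$. For bounded adapted $c_i$, Doob's inequality gives
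$$\max_{j\le M}\Big|\frac1n\sum_{i<j}c_i\{D_{i+1}-m(\theta_i,S_i)\}\Big|=O_p(n^{-1/2}). \tag{15}$$

For moderate $f$, the function $\hat f=\sum_{j\ge0}(P_u^jf-\pi_uf)$ is moderate and solves $\hat f-P_u\hat f=f-\pi_uf$. Consequently
$$|\pi_\theta f-\pi_uf|=|\pi_\theta(P_\theta-P_u)\hat f|\le C|\theta-u|. \tag{16}$$

**Lemma 2** (Averaging over the state). *Let $u\in K$ and the function $f$ be $\mathcal I_{i_0}$-measurable, with $|f|\le w$ and $\pi_uf=0$. There are martingale differences $U_{i+1}$, with $E_i|U_{i+1}|^r\le w(S_i)$ for each $r$, such that for any $c_i$ and $j>i_0$,*
$$\begin{aligned}\Big|\sum_{i=i_0}^{j-1}c_i\{f(S_i)-U_{i+1}\}\Big|\le{}&|c_{i_0}|w(S_{i_0})+|c_j|w(S_j)\\&+\sum_{i=i_0}^{j-1}\big\{|c_{i+1}-c_i|\,w(S_{i+1})+|c_i|\,|\theta_i-u|\,w(S_i)\big\}.\end{aligned} \tag{17}$$

*Proof.* Take $U_{i+1}=\hat f(S_{i+1})-P_{\theta_i}\hat f(S_i)$. Then
$$f(S_i)-U_{i+1}=\hat f(S_i)-\hat f(S_{i+1})+(P_{\theta_i}-P_u)\hat f(S_i).$$
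Sum by parts and apply (M). ∎

**Lemma 3** (Pilot error). *Under (M), (P) and (I), the errors $\Delta_i=\theta_i-\hat u_i$ satisfy $n^{-1}\sum_{i<M}|\Delta_i|^r\preceq\delta^r$ for $1\le r\le q$.*

*Proof.* By Jensen's inequality it suffices to take $r=q$. There are at most $C\delta^{-1/H}=Cn\delta^2$ blocks before $M$, each of length at most $C\delta^{-2}$. Since $H(q-2)\le1/2$,
$$\sum_bh_b^{1-q/2}\le\sum_bb^{-H(q-2)}\le Cn\delta^q. \tag{18}$$
The first two blocks contribute $O(1)=O(n\delta^q)$ to $\sum_i|\Delta_i|^q$.

For $b\ge2$, let $\bar\theta_b$ be the average of $\theta_{i'}$ over $i'\in I_{b-1}$. It is known at the start of $I_b$. For $i\in I_b\cup I_{b+1}$, bound $|\theta_i-\bar\theta_b|^q$ by the average of $|\theta_i-\theta_{i'}|^q$. Each pair $(i',i)$ occurs for at most one $b$, with weight $1/h_{b-1}\le C/(i-i')$. Thus (P) gives
$$\sum_b\sum_{i\in I_b\cup I_{b+1}}E|\theta_i-\bar\theta_b|^q\le Cn\sum_{j\le C\delta^{-2}}j^{-1}(j/n)^{qH}\le Cn\delta^q. \tag{19}$$

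Now $\bar f_b-\mu(\bar\theta_b)$ is the average over $I_b$ of
$$\{f_0(S_i,Y_{i+1})-Q_{\theta_i}f_0(S_i)\}+(Q_{\theta_i}-Q_{\bar\theta_b})f_0(S_i)+\{Q_{\bar\theta_b}f_0(S_i)-\mu(\bar\theta_b)\}.$$
The first term is a martingale difference. Apply (I) to the second, and Lemma 2 with $c_i=1$ to the third. By the definition of the pilot and Burkholder's inequality, for $i\in I_{b+1}$,
$$|\hat u_i-\bar\theta_b|\le C|\bar f_b-\mu(\bar\theta_b)|\le\zeta_b+\frac{w^*}{h_b}\sum_{i'\in I_b}|\theta_{i'}-\bar\theta_b|,\qquad\|\zeta_b\|_q\le Ch_b^{-1/2}.$$
Take $q$th powers, sum using $h_{b+1}\le Ch_b$, and apply (18) and (19). ∎

### 6.2 Proof of Lemma 1 (Discretization)

For (a), integration by parts gives $n(\Theta-\Theta_n)=\int_0^1(\lceil nt\rceil-nt)\,dg_t$. Stochastic integrals of uniformly bounded integrands are bounded in probability.

For (b), let $\mu_n$ be the uniform law on $\{0,1/n,\dots,(n-1)/n\}$ minus Lebesgue measure on $[0,1]$. It has total mass zero, so
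$$E(\Theta_n-\Theta)^2=-\tfrac12\iint\varsigma(t-s)\,\mu_n(dt)\,\mu_n(ds).$$
With $\{\cdot\}$ the fractional part,
$$n\int\varsigma(t-s)\,\mu_n(dt)=-\int_0^1\varsigma'(t-s)(1-\{nt\})\,dt\to-\tfrac12\int_0^1\varsigma'(t-s)\,dt .$$
The convergence is uniform in $s$, because the translates of $\varsigma'$ form a compact subset of $L^1$. The limit is continuous in $s$, and $\mu_n\to0$ weakly with bounded total variation. Hence $nE(\Theta_n-\Theta)^2\to0$. ∎

### 6.3 Proof of Theorem 1 (Central limit theorem)

With $\beta_i=\beta(\hat u_i,\theta_i,S_i)$, we have exactly
$$r_nn^{1/2}\big(\widehat\Theta_n(j)-\Theta_n(j)\big)=\sum_{i\le j}\xi_i+n^{-1/2}\sum_{i<j}\beta_i .$$

**The bias.** We show that, under (E) at any level with $k\le k_H$,
$$\max_{j\le M}\Big|\frac1n\sum_{i<j}\beta_i\Big|\le\mathcal R_n+o_p(n^{-1/2}),\qquad\mathcal R_n\preceq\delta^{k+1}+\mathbf 1_{\{\ell<k\}}\delta^{k+2H}. \tag{20}$$
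By Lemma 3 and $\sum_{i<M}w(S_i)=O_p(n)$, the remainder in (7) obeys this bound. This settles the case $\ell=k$.

If $\ell<k$, fix $|\alpha|=k$. On a block with pilot $u$, apply Lemma 2 with $f=A_\alpha(u,\cdot)$ and $c_i=(\theta_i-u)^\alpha$. Summing over blocks produces four contributions.

1. The martingale $n^{-1/2}\sum c_iU_{i+1}$ has predictable variation at most $w^*n^{-1}\sum|\Delta_i|^2\preceq\delta^2$. It is uniformly $o_p(1)$ by Lenglart's inequality.

2. The last terms of (17) contribute $w^*n^{-1}\sum|\Delta_i|^{k+1}\preceq\delta^{k+1}$.

3. We have $|c_{i+1}-c_i|\le C|\theta_{i+1}-\theta_i|(|\Delta_i|+|\theta_{i+1}-\theta_i|)^{k-1}$. Hölder's inequality, (P) and Lemma 3 give
$$w^*n^{-1}\sum|c_{i+1}-c_i|\preceq n^{-H}\delta^{k-1}=\delta^{k+2H}.$$

4. Each boundary value of $|c_i|$ for a full or partial block $I_b$ is at most $h_b^{-1}\sum_{I_b}|\Delta_i|^k+\sum_{I_b}|c_{i+1}-c_i|$. The second sum was just treated. For the first, use $h_b^{-1}|\Delta_i|^k\le|\Delta_i|^{k+1}+h_b^{-(k+1)/2}$. By Lemma 3, (18) and Jensen's inequality, its contribution is $\preceq\delta^{k+1}$.

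This proves (20). At the level of $H$, each exponent present in (20) strictly exceeds $1+1/(2H)$. So $\mathcal R_n=o_p(n^{-1/2})$.

**The variance.** By (8) and Lemma 3, uniformly in $j\le M$,
$$\sum_{i\le j}E_{i-1}\xi_i^2=\frac1n\sum_{i<j}V(\hat u_i)m(\theta_i,S_i)+\frac1n\sum_{i<j}A_0(\hat u_i,S_i)+o_p(1).$$
Apply Lemma 2 with $c_i=1$ to the second sum. Its martingale part is $O_p(n^{-1/2})$, and the rest is $\preceq\delta^2+\delta$. By (15), the first sum is $\widehat\Sigma_n(j)+o_p(1)$.

Uniform continuity of $V$ and Lemma 3 give $n^{-1}\sum\{V(\hat u_i)-V(\theta_i)\}^2\to0$ in probability. By Cauchy–Schwarz, $\widehat\Sigma_n(j)=\Sigma_n(j)+o_p(1)$ uniformly. The Lindeberg condition follows from (9). This proves (i).

If there is no state and $\psi$ does not depend on $u$, set $\hat u_i=\theta_i$. Then $\Delta_i$, $A_0$ and $A_\alpha$ all vanish, and Lemmas 2 and 3 are not needed.

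**Part (ii).** A martingale array satisfying the conditional Lindeberg condition, whose conditional variances sum to $\Sigma+o_p(1)$, converges to $\mathcal N(0,\Sigma)$ (Hall and Heyde (1980), Corollary 3.1). Apply this to $\xi_i\mathbf 1_{\{i\le\sigma_n\}}$.

**Part (iii).** This is a version of the theorem of Jacod (1997). We give a direct proof with the product used by McLeish (1974). The mesh tends to zero, so $\Sigma_n(N_n)\to\Sigma=\int_0^1V(\theta_t^*)dt$.

Set $\xi_i$ to zero unless $i\le N_n$ and $\sum_{j\le i}E_{j-1}\xi_j^2\le1+\sup V$. This truncation is predictable. With probability tending to one, it changes nothing up to $N_n$. For real $z$, the martingale $\Pi_j=\prod_{i\le j}(1+\mathrm iz\xi_i)$ is then bounded in $L^2$, uniformly in $n$. By (i), $\max|\xi_i|\to0$ and $\sum\xi_i^2\to\Sigma$ in probability. Therefore
$$\Pi_\infty=\exp\Big(\mathrm iz\sum_i\xi_i+\tfrac12z^2\Sigma+o_p(1)\Big).$$

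Let $\Xi_j=\sum_{i\le j}E_{i-1}[\xi_i(X_{\tau_i}-X_{\tau_{i-1}})]$. Then
$$E[\zeta\Pi_\infty]-E\zeta=\mathrm iz\,E\sum_j\Pi_{j-1}(\Xi_j-\Xi_{j-1}).$$
Since $X$ is bounded, its discrete predictable variation $\langle X\rangle_n$ is bounded in $L^2$. The variation of $\Xi$ over any range of indices is at most $\langle X\rangle_n^{1/2}(\sum E_{i-1}\xi_i^2)^{1/2}$, where the sum is over that range. Together with (i), and with (10) on a fine finite grid, this gives $\max_j|\Xi_j|\to0$ in probability.

Summation by parts turns the sum in the last display into $\Pi_\infty\Xi_\infty-\sum_j\Xi_j(\Pi_j-\Pi_{j-1})$. As $\Xi$ is predictable, this tends to zero in probability by Lenglart's inequality. It is also bounded by $C\langle X\rangle_n^{1/2}\sup_j|\Pi_j|$, which is bounded in $L^{4/3}$. Hence $E[\zeta\Pi_\infty]\to E\zeta$.

Replacing $\zeta$ by $\zeta e^{-z^2\Sigma/2}$ gives $E[\zeta e^{\mathrm iz\sum\xi_i}]\to E[\zeta e^{-z^2\Sigma/2}]$. This is the stable convergence. ∎

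### 6.4 Proof of Theorem 2 (Bias-corrected LPE)

Condition (T) follows from $\inf m>0$, the moment bound on $D$, and the martingale law of large numbers.

Suppose that $Q_\theta f^2$ is moderate. Taylor's formula with integral remainder, Fubini's theorem and Cauchy–Schwarz give, for every $j\ge0$,
$$\Big|Q_\theta f-\sum_{|\alpha|\le j}Q_u[fB_\alpha](\theta-u)^\alpha\Big|\le w|\theta-u|^{j+1}. \tag{21}$$
Taking $f=1$ shows that $Q_uB_\alpha=0$ for $\alpha\ne0$. Taking $f=D$ shows that the Taylor coefficients and remainders of $\Psi$ are moderate. The derivatives of $B_\alpha$ are polynomials in the $B_{\alpha'}$. Hence $\gamma$ and $G$ are Lipschitz in $u$, with moderate constants.

Here $e=\varphi_u-\{g(\theta)-g(u)\}D$, so $\beta=Q_\theta\varphi_u-\Psi$. By (21) and (12), condition (7) holds with $A_\alpha=Q_u[\varphi_uB_\alpha]-\gamma_\alpha$.

Also $|Q_\theta\bar e^2-Q_u\varphi_u^2|\le w|\theta-u|$. So (8) holds with $V=\pi_uQ_u\varphi_u^2/\bar m$ and $A_0=Q_u\varphi_u^2-V(u)m(u,s)$. This $V$ is continuous by (16) and dominated convergence. Since $Q_\theta\bar e^4\le w$, condition (9) holds with $\epsilon_n=n^{-1/3}$.

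Finally, (12) gives $\pi_u[a\cdot\gamma]=\pi_uQ_u[\varphi_u\,a\cdot B]$ for every direction $a$. The numerator in (11) is therefore $\|\varphi_u\|^2-\|\varphi_u-a\cdot B\|^2$, in $L^2(\pi_u\otimes Q_u)$. Truncating the coefficients of $\varphi_u$ makes the second norm arbitrarily small. Hence $V=V_{k,\ell}$. ∎

### 6.5 A least favourable parameter process

We construct a parameter that uses feedback to keep its conditional law, given the observations, equal to a prescribed narrow distribution.

Assume (M) and (S), and let $(k,\ell)$ be the level of $H$. If $H>1/2$, redefine $\delta=n^{-1/2}$ in this construction. In all cases $n^{-1/2}\le\delta^{\nu(k,\ell)}$.

The risks in Theorems 3 and 4 are nondecreasing in $L$. By a diagonal argument, it suffices to prove the lower bounds with $L$ replaced by an arbitrary sequence $L_n\to\infty$. Put
$$\kappa=\min(L_n^{1/6},\log n),\qquad\rho=\kappa\delta,\qquad h=\lfloor\kappa^{-3}\delta^{-2}\rfloor,\qquad\omega_i=\min\Big\{1,\frac\kappa h\operatorname{dist}(i,h\mathbb Z)\Big\}.$$
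Then $h\le n$, $h\rho^2\le1/\kappa$, and $\omega_i=1$ for all but $o(n)$ indices $i\le M$. We call each set $\{bh,\dots,bh+h-1\}$ a *cycle*.

Fix a level $(k',\ell')$ no later than $(k,\ell)$. Fix directions $a(t,\cdot)$ of that level, uniformly bounded and Lipschitz in $t$ uniformly in $s$. Extend $a$ and $\theta^0$ as constants beyond $t=1$, and put $u_i=\theta^0_{\tau_i}$. Let $|\varepsilon|\le\kappa^{1/2}\delta^{\nu(k',\ell')}$.

For $x\in[0,1]$ let $c(x)=(x,x^{k+1},\dots,x^{(k+1)^{d-1}})$. The functions $c^\alpha$, $|\alpha|\le k$, are distinct powers of $x$. Hence there are polynomials $\chi_\alpha$ with $\int_0^1\chi_\alpha c^{\alpha'}dx=\mathbf 1_{\{\alpha=\alpha'\}}$ for $0\le|\alpha|,|\alpha'|\le k$. Define
$$\eta_i(x)=\varepsilon\sum_{1\le|\alpha|\le k'}\omega_i^{k-|\alpha|}\rho^{-|\alpha|}a_\alpha(\tau_i,S_i)\chi_\alpha(x). \tag{22}$$
We have $\int\eta_i=0$ and $|\eta_i|\le C\kappa^{-1/2}\le1/2$ for large $n$. Let $\Phi_i$ be the distribution function with density $1+\eta_i$, and set
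$$\vartheta_i(z)=u_i+\rho\,\omega_i\,c(\Phi_i^{-1}(z)),\qquad\theta_i=\vartheta_i(Z_i).$$
Draw $Y_{i+1}$ according to (2). At the start of each cycle, $Z_i$ is a fresh uniform variable on $[0,1]$. Within a cycle, it follows the posterior matching recursion
$$Z_{i+1}=\int_0^{Z_i}p_{\vartheta_i(z)}(S_i,Y_{i+1})\,dz\Big/\int_0^1p_{\vartheta_i(z)}(S_i,Y_{i+1})\,dz. \tag{23}$$
The filtration $(\mathcal I_i)$ is generated by the observations and the $Z_i$. Call the resulting law $\mathbb P_\varepsilon$.

Put $\Lambda^0_{i+1}=a(\tau_i,S_i)\cdot B(u_i;S_i,Y_{i+1})$ and
$$\mathcal E_{i+1}=1+\sum_{1\le|\alpha|\le k+1}\sup_u|B_\alpha(u;S_i,Y_{i+1})|.$$
Both have uniformly bounded moments of all orders.

**Lemma 4** (Properties of the construction). *For large $n$ the following hold.*

*(a) $\mathbb P_\varepsilon\in\mathcal P_n(H,L_n,\theta^0)$.*

*(b) The likelihood ratio of the observations, under $\mathbb P_\varepsilon$ against $\mathbb P_0$, is $\prod_{i\le N_n}(1+\varepsilon\Lambda_i)$. The $\Lambda_i$ do not involve $\varepsilon$, are $\mathbb P_0$-martingale differences for the observed filtration, and satisfy*
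$$|\Lambda_i-\omega_{i-1}^k\Lambda_i^0|\le C\rho\,\mathcal E_i|\Lambda_i^0|+C\rho^{k+1-k'}\mathcal E_i^{k+1}. \tag{24}$$

*(c) If $F(t,s)$ is moderate and Lipschitz in $t$ with a moderate constant, then under $\mathbb P_\varepsilon$,*
$$\frac1n\sum_{i<N_n}F(\tau_i,S_i)\overset{\mathbb P}\to\int_0^1\bar F(t)\,dt,\qquad\bar F(t)=\frac{\pi_{\theta_t^0}F(t,\cdot)}{\bar m(\theta_t^0)}. \tag{25}$$

*(d) Let $\Gamma$ be the limit in (25) for $F=a(t,s)\cdot\gamma(\theta_t^0,s)$. There is a statistic $T_n^0$, not involving $\varepsilon$, such that under $\mathbb P_\varepsilon$,*
$$\Theta_n=T_n^0+\varepsilon\{\Gamma+o_p(1)\}+o_p(n^{-1/2}). \tag{26}$$

*Proof.* Let $\mathcal Y_i$ be generated by the observations up to step $i$ and by the $Z_j$ of cycles preceding that of $i$. We claim that $Z_i$ is uniform and independent of $\mathcal Y_i$. This is clear at the start of a cycle. If it holds at $i$, then given $\mathcal Y_i$ and $Y_{i+1}$, the density of $Z_i$ is proportional to $p_{\vartheta_i(z)}(S_i,Y_{i+1})$. So (23) is its probability integral transform, which proves the claim. In particular, given the observed past, $Y_{i+1}$ has density
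$$\int_0^1p_{u_i+\rho\omega_ic(x)}(S_i,y)\{1+\eta_i(x)\}\,dx. \tag{27}$$

We also use the following fact repeatedly. On $\{\rho\mathcal E_{i+1}\le1\}$, the ratio of the densities at two parameters within distance $C\rho$ is bounded above and below.

*Part (a).* We have $|\theta_i-u_i|\le C\rho$, so it remains to check (4).

On $\{\rho\mathcal E_{i+1}\le1\}$, expand (23) around $\theta_i$ to obtain
$$Z_{i+1}-Z_i=b_i^\top\nabla\log p_{\theta_i}(S_i,Y_{i+1})+O(\rho^2\mathcal E_{i+1}^2),\qquad b_i=\int_0^{Z_i}\Big(\vartheta_i(z)-\int_0^1\vartheta_i\Big)dz.$$
Since $|b_i|\le C\rho$ and $|Z_{i+1}-Z_i|\le1$, the same formula holds on $\{\rho\mathcal E_{i+1}>1\}$. Its first term is a martingale difference for $(\mathcal I_i)$. Within a cycle $j\rho^2\le1$, so Burkholder's inequality gives $\|Z_{i+j}-Z_i\|_r\le C\rho j^{1/2}$ for every $r$.

Next,
$$|\Phi_{i+j}^{-1}(Z_{i+j})-\Phi_i^{-1}(Z_i)|\le2|Z_{i+j}-Z_i|+2\sup|\eta_{i+j}-\eta_i|.$$
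Only the terms with $|\alpha|\le\ell'$ in (22) depend on the state. Hence
$$\sup|\eta_{i+j}-\eta_i|\le C\big(\tau_{i+j}-\tau_i+|\omega_{i+j}-\omega_i|+|\varepsilon|\rho^{-\ell'}\mathbf 1_{\{\ell'\ge1\}}\big).$$
If instead $i$ and $i+j$ lie in different cycles, then $\omega_i+\omega_{i+j}\le2\min(1,j\kappa/h)$. In both cases,
$$\|\theta_{i+j}-\theta_i\|_r\le C\Big\{\frac jn+\rho\min\Big(1,\frac{j\kappa}h\Big)+\rho\min(1,\rho j^{1/2})+|\varepsilon|\rho^{1-\ell'}\mathbf 1_{\{\ell'\ge1\}}\Big\}.$$

Suppose $H\le1/2$. The two middle terms are at most $C\kappa^5\delta(j\delta^2)^H=C\kappa^5(j/n)^H$. The last term is at most $\kappa^{1/2}\delta^{1+2H}=\kappa^{1/2}n^{-H}$, because $\nu(k',\ell')\ge\ell'+2H$. If $H>1/2$, then $\ell'=0$ and the middle terms are at most $C\kappa^5j/n$. Since $C\kappa^5\le L_n$ eventually, (a) follows.

For Remark 3, build the process for $H'>H$ with $\kappa=\log n$. The increments of $\theta_i-u_i$ then have norm at most $C\min\{\rho,\kappa^5(j/n)^{H'}\}=o(1)(j/n)^H$. Those of $u_i$ have norm at most $Cj/n$, with $C$ independent of $a$ and $\varepsilon$.

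*Part (b).* By (27), the product formula and the martingale property hold with
$$\Lambda_{i+1}=\sum_\alpha\omega_i^{k-|\alpha|}\rho^{-|\alpha|}a_\alpha\,\frac{\int\chi_\alpha(x)\,p_{u_i+\rho\omega_ic(x)}\,dx}{\int p_{u_i+\rho\omega_ic(x)}\,dx}.$$
On $\{\rho\mathcal E_{i+1}\le1\}$, Taylor's formula and the choice of $\chi_\alpha$ show that the numerator is
$$p_{u_i}\big\{(\rho\omega_i)^{|\alpha|}B_\alpha+O(\rho^{k+1}\mathcal E_{i+1})\big\}.$$
The ratio of $p_{u_i}$ to the denominator is $1+O(\rho\mathcal E_{i+1})$. This gives (24) on that event.

On the complement, $|\Lambda_{i+1}|\le C\rho^{-k'}\le C\rho^{k+1-k'}\mathcal E_{i+1}^{k+1}$ and $|\Lambda_{i+1}^0|\le\rho\mathcal E_{i+1}|\Lambda_{i+1}^0|$. So (24) holds there too.

*Part (c).* Put $F_0(t,s)=F(t,s)-\bar F(t)m(\theta_t^0,s)$. It has $\pi_{\theta_t^0}$-mean zero, and by (16) it has the same regularity as $F$. Cut the indices into groups of length $\lceil n^{1/2}\rceil$, and freeze $t$ at the start of each group. This costs $O(n^{-1/2})$ per term in $L^1$.

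Apply Lemma 2 with $c_i=1$ on each group. After division by $n$, the martingale is $O_p(n^{-1/2})$, the boundary terms are $\preceq n^{-1/2}$, and the rest is $O_p(\rho+n^{-1/2})$. So the average of $F_0(\tau_i,S_i)$ tends to zero.

In the remaining sum, replace $m(u_i,S_i)$ by $m(\theta_i,S_i)$ using (21), and then by $D_{i+1}$ using (15). What is left is a Riemann sum for $\int_0^1\bar F$.

*Part (d).* Put
$$\zeta_i=\{g(\theta_i)-g(u_i)\}D_{i+1}-\int_0^1\Psi(u_i,\vartheta_i(z),S_i)\,dz.$$
Then $E[\zeta_i\mid\mathcal Y_i]=0$ and $\|\zeta_i\|_2\le C\rho$. The event $\{i<N_n\}$ and all $\zeta_j$ from earlier cycles are $\mathcal Y_i$-measurable. Sums over different cycles are therefore orthogonal, and
$$E\Big(\sum_{i<N_n\wedge M}\zeta_i\Big)^2\le C\frac nh(h\rho)^2\le\frac{Cn}\kappa=o(n).$$
Define
$$T_n^0=\frac1n\sum_{i<N_n}\Big\{g(u_i)D_{i+1}+\int_0^1\Psi(u_i,u_i+\rho\omega_ic(x),S_i)\,dx\Big\}.$$
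Up to $o_p(n^{-1/2})$, the difference $\Theta_n-T_n^0$ equals
$$\frac1n\sum_{i<N_n}\int_0^1\Psi(u_i,u_i+\rho\omega_ic(x),S_i)\,\eta_i(x)\,dx=\frac\varepsilon n\sum_{i<N_n}\big\{\omega_i^k\,a(\tau_i,S_i)\cdot\gamma(u_i,S_i)+O(\rho\,w(S_i))\big\}.$$
Since $\omega_i=1$ for all but $o(n)$ indices, (c) gives (26). ∎

### 6.6 Proof of Theorem 3 (Local minimax variance)

Take $(k',\ell')=(k,\ell)$ and $\varepsilon=xn^{-1/2}$. This is admissible for each fixed $x\in\mathbb R$ and large $n$. Let $J$ be the limit in (25) for $F(t,s)=Q_{\theta_t^0}(a(t,s)\cdot B(\theta_t^0))^2$.

Under $\mathbb P_0$, by (24), the moment bounds, (21) and (25),
$$\frac1n\sum_{i\le N_n}\Lambda_i^2=\frac1n\sum_{i\le N_n}(\Lambda_i^0)^2+o_p(1)=\frac1n\sum_{i<N_n}F(\tau_i,S_i)+o_p(1)\overset{\mathbb P}\to J.$$
The fourth moments of $\Lambda_i$ are bounded. So the conditional variances have the same limit, and the Lindeberg condition holds. The log-likelihood ratio is thus
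$$x\,n^{-1/2}\sum_{i\le N_n}\Lambda_i-\tfrac12x^2J+o_p(1),\qquad n^{-1/2}\sum_{i\le N_n}\Lambda_i\to\mathcal N(0,J).$$

When such an expansion holds with $J>0$, the Hájek–Le Cam theorem (van der Vaart and Wellner (1996), Theorem 3.11.5) states that any statistics $T_n'$ satisfy
$$\sup_{I\text{ finite}}\ \liminf_n\ \max_{x\in I}E_x\Upsilon(T_n'-x\Gamma)\ge E\,\Upsilon\big(\mathcal N(0,\Gamma^2/J)\big).$$
If $J=0$ and $\Gamma\ne0$, the laws merge in total variation. Taking many widely spaced values of $x$ then gives the bound $\sup\Upsilon$.

Apply this to $T_n'=n^{1/2}(T_n-T_n^0)$. By (26) and uniform continuity of $\Upsilon$, inequality (14) holds with $\Gamma^2/J$ in place of $\Sigma$, where $0/0=0$.

It remains to optimize over $a$. Let $O_t(a)$ be the expression maximized in (11) at $u=\theta_t^0$. Then
$$\Gamma^2/J\ge2\Gamma-J=\int_0^1O_t(a(t,\cdot))\,dt.$$
The function $O_t(a)$ is concave in $a$ and continuous in $t$. So $t\mapsto V_{k,\ell}(\theta_t^0)$ is nonnegative and lower semicontinuous, and is the increasing limit of continuous functions lying strictly below it.

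Let $f$ be one such function. By compactness, finitely many open sets cover $[0,1]$, on each of which some fixed direction has $O_t>f(t)$. Combine these directions with a Lipschitz partition of unity. By concavity, $O_t(a(t,\cdot))\ge f(t)$ for all $t$. Monotone convergence gives $\sup_a\Gamma^2/J\ge\Sigma$, which proves (14).

For attainment, take any sequence of laws in $\mathcal P_n(H,L,\theta^0)$. Along it, $\Sigma_n(N_n)\to\Sigma$ in probability. By Theorem 2 and Theorem 1(ii), the risk of $\widehat\Theta_n$ converges to the right side of (14). ∎

### 6.7 Proof of Theorem 4 (Minimax rate in degenerate models)

The hypothesis forces $H\le1/2$. Use Section 6.5 with $\theta^0\equiv u$, with the given level as $(k',\ell')$, with the given direction, and with $\varepsilon=\kappa^{1/2}\delta^\nu$.

Here $\Lambda_i^0=0$, so (24) gives $|\varepsilon\Lambda_i|\le C(\rho\mathcal E_i)^{k_H+1}$. Since $k_H>1/(2H)$, we have $n\rho^{2(k_H+1)}\to0$. Under $\mathbb P_0$, both the martingale $\sum\varepsilon\Lambda_i$ and the sum $\sum(\varepsilon\Lambda_i)^2$ therefore tend to zero in probability. The likelihood ratio tends to one, so the two laws of the observations merge in total variation.

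On the other hand, $\varepsilon\ge\kappa^{1/2}n^{-1/2}$. By (26), $(\Theta_n-T_n^0)/\varepsilon$ tends to $0$ under $\mathbb P_0$, and to $\Gamma=\pi_u[a\cdot\gamma]/\bar m(u)\ne0$ under $\mathbb P_\varepsilon$. The events
$$\{|T_n-T_n^0|<\varepsilon|\Gamma|/2\}\qquad\text{and}\qquad\{|T_n-T_n^0-\varepsilon\Gamma|<\varepsilon|\Gamma|/2\}$$
are disjoint. So either the first under $\mathbb P_0$, or the second under $\mathbb P_\varepsilon$, has probability at most $1/2+o(1)$. Since $\varepsilon/\delta^\nu\to\infty$, the lower bound follows.

For the upper bound, Theorem 2 gives (E) at the preceding level. The martingale part of the error is $O_p(n^{-1/2})$, which is $O_p(\delta^\nu)$. If $\ell=k$, the preceding level is $(k,k-1)$, and the remainder in (20) is $\preceq\delta^{k+2H}$. If $\ell=k-1$, the preceding level is $(k-1,k-1)$, and the remainder is $\preceq\delta^k$. In both cases the order is $\delta^\nu$. These estimates hold along every sequence of laws in $\mathcal P_n(H,L)$, and hence uniformly. ∎
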